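# A short proof of the error estimates for a one-dimensional optimal design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the optimal mixture of two materials in an interval, with a volume constraint, an integrable source term and a cost that is locally Lipschitz in the position, the state and its derivative. Casado-Díaz, Castro, Luna-Laynez and Zuazua estimated the error made by restricting the controls, relaxed or not, to a mesh of size $r$. We derive their estimates from one inequality, obtained by integration by parts, which bounds the difference of two costs in terms of the primitive of the difference of the controls. For the unrelaxed problem, a one-sided form of sum-up rounding replaces their moment construction. It gives the sharp order $r$ in place of $r^{1/2}$ and $r^{(l+1)/(l+2)}$, which answers a question they left open.

**Key words.** Optimal design, control in the coefficients, relaxation, sum-up rounding, finite elements.

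**AMS subject classification.** 49M25, 49J20.

## 1 Introduction

This note concerns the discretization of a two-phase optimal design problem in $(0,1)$. Fix constants $\alpha,\beta,\kappa>0$ and a source $f\in L^1(0,1)$. A control is an element of

$$\mathcal U=\{\omega\subset(0,1):\ \omega\text{ measurable},\ |\omega|\le\kappa\},$$

and its state $u_\omega\in H^1_0(0,1)$ solves

$$-\big((\alpha\chi_\omega+\beta(1-\chi_\omega))u_\omega'\big)'=f\quad\text{in }(0,1).$$

The problem is to minimize over $\mathcal U$ the cost

$$\mathcal J(\omega)=\int_\omega F_1(x,u_\omega,u_\omega')\,dx+\int_{(0,1)\setminus\omega}F_2(x,u_\omega,u_\omega')\,dx,\tag{1.1}$$

where

$$F_1,F_2\in W^{1,\infty}\big((0,1)\times(-R,R)\times(-R,R)\big)\quad\text{for every }R>0.\tag{1.2}$$

Minimizers need not exist ([6]). One therefore relaxes the problem, replacing $\chi_\omega$ by a local proportion $\theta$ with values in $[0,1]$ (see [1]). Either formulation can be discretized by taking the control constant on the cells of a mesh of size $r$.

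The two discretizations were compared in [2]. For the relaxed one, the error in the optimal value is $o(r)$, and it is $O(r^2)$ if $f$ is bounded and some optimal control has bounded variation ([2, Theorem 2.6]). For the unrelaxed one, the error is $O(r^{1/2})$. It is $O(r^{(l+1)/(l+2)})$ if $f\in W^{l,1}$ and the $F_i$ are of class $C^{l,1}_{loc}$ and independent of $u$ ([2, Theorem 2.7]). Whether the last bound can be replaced by $O(r)$ is asked in [2, Remark 2.9]. Our references follow the numbering of the preprint of December 22, 2010.

The proof of the unrelaxed estimate in [2] first solves a moment problem by unions of intervals, through a minimization and a case study of the zeros of a polynomial. It then combines this with Taylor approximation on an intermediate mesh, whose size is optimized. The relaxed estimate has its own chain of lemmas, including a density argument in two variables. Here all of this is replaced by the inequality

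$$|\hat{\mathcal J}(\theta)-\hat{\mathcal J}(\eta)|\le C\Big(|D(1)|+\int_0^1|D|\,(1+|f|)\,dx\Big),\qquad D(x)=\int_0^x(\theta-\eta)\,dt,$$

where $\hat{\mathcal J}$ is the relaxed cost. It then remains to choose a discrete control $\eta$ for which $D$ is small:

- If $\eta$ is the cellwise mean of $\theta$, we obtain the two relaxed estimates under the hypotheses of [2].
- If $\eta$ is obtained by rounding $\theta$ to $0$ or $1$ from left to right, carrying the remainder to the next cell, then $0\le D<r$. This gives the order $r$ for the unrelaxed problem, assuming only $f\in L^1(0,1)$ and (1.2).

The rounding is not new. It is the sum-up rounding of mixed-integer optimal control, analyzed by Sager, Bock and Diehl [7], with the threshold moved so that the volume never increases. The same recursion is used in first-order sigma-delta quantization ([3]). Integration by parts against $D$ also comes from this literature. In [7] and in Hante and Sager [4, Lemma 4] it is combined with Gronwall's lemma to treat initial value problems; see [5] for a general framework. Our contribution is to apply these ideas to a boundary value problem with the control in the principal part. This is possible because the fluxes of any two controls differ by a constant. The use of the flux, the cellwise means, the laminates and the finite element argument of Section 6 follow [2], but no result of [2] is used in the proofs.

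**Notation.**

- For $\theta:(0,1)\to[0,1]$ we set $M_\theta=\big(\theta/\alpha+(1-\theta)/\beta\big)^{-1}$, which lies between $\alpha$ and $\beta$.
- $\|\cdot\|_p$ is the norm of $L^p(0,1)$, and $V_I(\theta)$ is the total variation of $\theta$ in the interval $I$.
- We put $R_0=\|f\|_1/\min\{\alpha,\beta\}$. By (1.2), the $F_i$ are bounded and Lipschitz on $Q=[0,1]\times[-R_0,R_0]^2$.
- $C$ denotes constants that depend only on $\alpha$, $\beta$, $\|f\|_1$ and the bounds and Lipschitz constants of the $F_i$ on $Q$.

## 2 Discrete problems and error bounds

Throughout the paper, $f\in L^1(0,1)$ and (1.2) holds.

### 2.1 The main results

The set of relaxed controls is

$$\hat{\mathcal U}=\Big\{\theta\in L^\infty(0,1;[0,1]):\ \int_0^1\theta\,dx\le\kappa\Big\}.$$

For $\theta\in\hat{\mathcal U}$, the state $u_\theta\in H_0^1(0,1)$ and the flux $\sigma_\theta$ are defined by

$$\sigma_\theta=M_\theta u_\theta',\qquad-\sigma_\theta'=f\quad\text{in }(0,1).\tag{2.1}$$

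The relaxed cost is

$$\hat{\mathcal J}(\theta)=\int_0^1\Big(\theta\,F_1\big(x,u_\theta,\tfrac{\sigma_\theta}{\alpha}\big)+(1-\theta)\,F_2\big(x,u_\theta,\tfrac{\sigma_\theta}{\beta}\big)\Big)dx.\tag{2.2}$$

Clearly $\hat{\mathcal J}(\chi_\omega)=\mathcal J(\omega)$. The following relaxation result is [2, Theorem 2.2].

**Theorem 2.1** *The functional $\hat{\mathcal J}$ is sequentially weak-$*$ continuous on $\hat{\mathcal U}$ and attains its minimum. Every $\theta\in\hat{\mathcal U}$ is the weak-$*$ limit of a sequence $\chi_{\omega_n}$ with $\omega_n\in\mathcal U$. In particular,*

$$\inf_{\mathcal U}\mathcal J=\min_{\hat{\mathcal U}}\hat{\mathcal J}.$$

Let $\mathcal P^r$ be a partition $0=y_0<\dots<y_m=1$, with cells $I_k=(y_{k-1},y_k)$ and size $r=\max_k|I_k|$. It need not be uniform. We set

$$\hat{\mathcal U}^r=\{\theta\in\hat{\mathcal U}:\ \theta\text{ is constant on each }I_k\},\qquad\mathcal U^r=\{\omega\in\mathcal U:\ \chi_\omega\in\hat{\mathcal U}^r\}.$$

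**Theorem 2.2** *The functional $\hat{\mathcal J}$ attains its minimum on $\hat{\mathcal U}^r$ and, uniformly over partitions of size $r$,*

$$0\le\min_{\hat{\mathcal U}^r}\hat{\mathcal J}-\min_{\hat{\mathcal U}}\hat{\mathcal J}=o(r)\quad\text{as }r\to0.\tag{2.3}$$

*If in addition $f\in L^\infty(0,1)$ and $\hat{\mathcal J}$ has a minimizer $\theta_0\in BV(0,1)$ on $\hat{\mathcal U}$, then*

$$0\le\min_{\hat{\mathcal U}^r}\hat{\mathcal J}-\min_{\hat{\mathcal U}}\hat{\mathcal J}\le C(1+\|f\|_\infty)\,V_{(0,1)}(\theta_0)\,r^2.\tag{2.4}$$

**Theorem 2.3** *The functional $\mathcal J$ attains its minimum on $\mathcal U^r$, and*

$$0\le\min_{\mathcal U^r}\mathcal J-\inf_{\mathcal U}\mathcal J\le Cr.\tag{2.5}$$

Theorem 2.2 is [2, Theorem 2.6]. Since $r\le1$, Theorem 2.3 implies both estimates of [2, Theorem 2.7].

### 2.2 Sharpness

The bound (2.5) cannot be improved to $o(r)$, even for constant integrands. Take $F_1=-1$, $F_2=0$ and $\kappa=1/2$, so that $\mathcal J(\omega)=-|\omega|$. On a uniform partition with an odd number of cells, the largest admissible union of cells has measure $(1-r)/2$. The error in (2.5) is thus $r/2$.

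An example with an energy functional, in which the orders in (2.4) and (2.5) are both attained, is given in [2, Proposition 2.8].

### 2.3 From relaxed to physical controls

Let $\theta\in\hat{\mathcal U}^r$ take the value $t_k$ on $I_k$. Divide each $I_k$ into equal subintervals of length at most $r^2$, and keep the initial fraction $t_k$ of each subinterval. We call the union of these pieces a *laminate* of $\theta$. The next statement is [2, Proposition 2.10], where $f$ is assumed bounded.

**Proposition 2.4** *Every laminate $\omega$ of $\theta\in\hat{\mathcal U}^r$ belongs to $\mathcal U$ and satisfies $|\mathcal J(\omega)-\hat{\mathcal J}(\theta)|\le Cr^2$.*

### 2.4 The fully discrete problems

Let $\mathcal P^h$ be a refinement of $\mathcal P^r$ of size $h$. Let $W^h\subset H^1_0(0,1)$ be the space of functions that are affine on each of its cells. For $\theta\in\hat{\mathcal U}^r$, define $u^h_\theta\in W^h$ by

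$$\int_0^1M_\theta\,(u_\theta^h)'\,v'\,dx=\int_0^1fv\,dx\quad\text{for all }v\in W^h.\tag{2.6}$$

We define $\hat{\mathcal J}^h(\theta)$ by (2.2), with $u_\theta^h$ and $M_\theta(u_\theta^h)'$ in place of $u_\theta$ and $\sigma_\theta$, and we put $\mathcal J^h(\omega)=\hat{\mathcal J}^h(\chi_\omega)$.

**Corollary 2.5** *Let $\mathcal P^h$ be a refinement of $\mathcal P^r$.*

*a) $\hat{\mathcal J}^h$ has a minimizer on $\hat{\mathcal U}^r$. Under the hypotheses of (2.4) and with $r=\sqrt h$, every laminate $\omega$ of such a minimizer satisfies*

$$0\le\mathcal J(\omega)-\inf_{\mathcal U}\mathcal J\le C\big(1+(1+\|f\|_\infty)V_{(0,1)}(\theta_0)\big)\,h.$$

*b) $\mathcal J^h$ has a minimizer on $\mathcal U^r$, and every such minimizer $\omega$ satisfies*

$$0\le\mathcal J(\omega)-\inf_{\mathcal U}\mathcal J\le Cr.$$

Part a) is [2, Corollary 2.12], and part b) improves [2, Corollary 2.13]. Taking $r=h$ in b), we see that the direct method also has order $h$. In the situation of a), the relaxed method reaches this order with a much coarser mesh for the control.

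## 3 A stability estimate and the relaxation result

**Lemma 3.1** *For $\theta,\eta\in\hat{\mathcal U}$, put*

$$D(x)=\int_0^x(\theta-\eta)\,dt,\qquad d=|D(1)|+\int_0^1|D|\,(1+|f|)\,dx.$$

*Then $|\hat{\mathcal J}(\theta)-\hat{\mathcal J}(\eta)|\le Cd$.*

**Proof.** The flux $\sigma_\theta$ is absolutely continuous. It vanishes somewhere, because $\int_0^1\sigma_\theta/M_\theta\,dx=u_\theta(1)-u_\theta(0)=0$. Hence

$$|\sigma_\theta|\le\|f\|_1,\qquad|u_\theta'|\le R_0,\qquad|u_\theta|\le R_0.\tag{3.1}$$

The same holds for $\eta$, so the $F_i$ are only evaluated in $Q$.

If $\varphi$ is absolutely continuous, with $|\varphi|\le C$ and $|\varphi'|\le C(1+|f|)$, integration by parts gives

$$\Big|\int_0^x(\theta-\eta)\varphi\,dt\Big|=\Big|D(x)\varphi(x)-\int_0^xD\varphi'\,dt\Big|\le C\big(|D(x)|+d\big).\tag{3.2}$$

We use this once for the state and once for the cost.

By (2.1), the difference $\sigma_\theta-\sigma_\eta$ is a constant $c$, and

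$$u_\theta'-u_\eta'=\Big(\frac1\alpha-\frac1\beta\Big)(\theta-\eta)\,\sigma_\theta+\frac c{M_\eta}.\tag{3.3}$$

Integrate (3.3) over $(0,1)$. The left-hand side gives zero, so (3.2) with $\varphi=\sigma_\theta$ yields $|c|\le Cd$. Integrating over $(0,x)$ instead, we get $|u_\theta(x)-u_\eta(x)|\le C(|D(x)|+d)$. Therefore

$$\|u_\theta-u_\eta\|_1+\|\sigma_\theta-\sigma_\eta\|_\infty\le Cd.\tag{3.4}$$

Now let

$$G(x)=F_1\big(x,u_\theta(x),\sigma_\theta(x)/\alpha\big)-F_2\big(x,u_\theta(x),\sigma_\theta(x)/\beta\big).$$

This function is bounded by $C$. Since the $F_i$ are Lipschitz on $Q$, (2.1) and (3.1) give $|G(y)-G(x)|\le C\int_x^y(1+|f|)\,dt$ for $x<y$. So (3.2) applies to $\varphi=G$.

In (2.2), first replace the weights $\theta$, $1-\theta$ by $\eta$, $1-\eta$, and then replace $(u_\theta,\sigma_\theta)$ by $(u_\eta,\sigma_\eta)$. This gives

$$|\hat{\mathcal J}(\theta)-\hat{\mathcal J}(\eta)|\le\Big|\int_0^1(\theta-\eta)\,G\,dx\Big|+C\big(\|u_\theta-u_\eta\|_1+\|\sigma_\theta-\sigma_\eta\|_\infty\big).$$

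By (3.2) and (3.4), the right-hand side is at most $Cd$. □

**Proof of Theorem 2.1.** If $\theta_n\to\theta$ weakly-$*$ in $\hat{\mathcal U}$, the primitives of $\theta-\theta_n$ are bounded by $1$ and tend to zero pointwise. Lemma 3.1 and dominated convergence give $\hat{\mathcal J}(\theta_n)\to\hat{\mathcal J}(\theta)$. As $\hat{\mathcal U}$ is sequentially weak-$*$ compact, the minimum is attained.

Given $\theta\in\hat{\mathcal U}$, apply Lemma 5.1 below, which is independent of the other results, on partitions of size $1/n$. It provides sets $\omega_n\in\mathcal U$ such that $\int_I(\theta-\chi_{\omega_n})\,dx\to0$ for every interval $I$. Since step functions are dense in $L^1(0,1)$, we have $\chi_{\omega_n}\to\theta$ weakly-$*$. The equality of the optimal values now follows from the continuity of $\hat{\mathcal J}$ and from $\hat{\mathcal J}(\chi_\omega)=\mathcal J(\omega)$. □

## 4 Proof of the estimates for relaxed controls

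**Proof of Theorem 2.2.** The set $\hat{\mathcal U}^r$ is a nonempty compact subset of a finite-dimensional space, so the minimum exists. The lower bounds hold because $\hat{\mathcal U}^r\subset\hat{\mathcal U}$.

Let $\theta$ minimize $\hat{\mathcal J}$ on $\hat{\mathcal U}$, and let $\eta\in\hat{\mathcal U}^r$ equal the mean of $\theta$ on each cell. By Lemma 3.1, it suffices to estimate $d$. The primitive $D$ vanishes at every node, and in particular $D(1)=0$. For $x\in I_k$, since $\eta-\theta(x)$ is the mean of $\theta-\theta(x)$ on $I_k$,

$$|D(x)|\le\int_{I_k}|\theta-\eta|\,dt\le2\int_{I_k}|\theta(t)-\theta(x)|\,dt.\tag{4.1}$$

Thus $|D|\le2r\rho_r$, where

$$\rho_r(x)=\frac1r\int_{(x-r,x+r)\cap(0,1)}|\theta(t)-\theta(x)|\,dt.$$

The function $\rho_r$ does not depend on the partition, is bounded by $2$, and tends to zero at every Lebesgue point of $\theta$. By dominated convergence,

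$$d\le2r\int_0^1\rho_r\,(1+|f|)\,dx=o(r),$$

which proves (2.3).

For (2.4), take for $\theta$ the right-continuous representative of $\theta_0$. Then (4.1) gives $|D|\le2rV_{I_k}(\theta_0)$ on $I_k$, and so

$$d\le2(1+\|f\|_\infty)\,r^2\sum_kV_{I_k}(\theta_0)\le2(1+\|f\|_\infty)\,V_{(0,1)}(\theta_0)\,r^2.\qquad\square$$

**Proof of Proposition 2.4.** The functions $\theta$ and $\chi_\omega$ have equal integrals on each subinterval of the construction. Hence $|\omega|=\int_0^1\theta\,dx\le\kappa$, and the primitive of $\theta-\chi_\omega$ is bounded by $r^2$. Lemma 3.1 gives the estimate. □

## 5 Proof of the estimate for unrelaxed controls

The following lemma is a one-sided version of the sum-up rounding bound of [7].

**Lemma 5.1** *For every $\theta\in\hat{\mathcal U}$ there exists $\omega\in\mathcal U^r$ such that*

$$0\le D(x):=\int_0^x(\theta-\chi_\omega)\,dt<r\quad\text{for all }x\in[0,1].$$

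**Proof.** We choose the cells of $\omega$ from left to right, starting from $D(y_0)=0$. Suppose that $I_1,\dots,I_{k-1}$ have been treated and that $0\le D(y_{k-1})<r$. Put

$$s=D(y_{k-1})+\int_{I_k}\theta\,dt\ge0.$$

- If $s<|I_k|$, leave $I_k$ out of $\omega$. Then $D(y_k)=s\in[0,r)$.
- If $s\ge|I_k|$, include $I_k$ in $\omega$. Then $D(y_k)=s-|I_k|\in[0,D(y_{k-1})]$, because $\theta\le1$.

Thus $0\le D<r$ at all nodes. The bound holds everywhere, since $D$ is monotone on each cell. Finally, $D(1)\ge0$ means that $|\omega|\le\int_0^1\theta\,dx\le\kappa$. □

**Proof of Theorem 2.3.** Up to null sets, $\mathcal U^r$ is a finite nonempty subset of $\mathcal U$. This gives the existence of the minimum and the lower bound. Apply Lemma 5.1 to a minimizer $\theta$ of $\hat{\mathcal J}$ on $\hat{\mathcal U}$. Lemma 3.1 with $\eta=\chi_\omega$ has $d\le(2+\|f\|_1)\,r$, and hence

$$\mathcal J(\omega)\le\hat{\mathcal J}(\theta)+Cr=\inf_{\mathcal U}\mathcal J+Cr.\qquad\square$$

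## 6 Discretizing the state equation

The next lemma is [2, Lemma 2.11]. Its proof rests on the classical nodal exactness of linear elements in one dimension.

**Lemma 6.1** *If $\mathcal P^h$ is a refinement of $\mathcal P^r$, then $|\hat{\mathcal J}^h(\theta)-\hat{\mathcal J}(\theta)|\le Ch$ for every $\theta\in\hat{\mathcal U}^r$.*

**Proof.** Let $w\in W^h$ be the nodal interpolant of $u_\theta$. On a cell $K$ of $\mathcal P^h$ the coefficient $M_\theta$ is constant, so $M_\theta w'$ is the mean of $\sigma_\theta$ on $K$. Consequently, for every $v\in W^h$,

$$\int_0^1M_\theta w'v'\,dx=\int_0^1\sigma_\theta v'\,dx=\int_0^1fv\,dx,$$

and therefore $w=u_\theta^h$.

By (3.1), we have $|w|\le R_0$, $|M_\theta w'|\le\|f\|_1$ and $|w-u_\theta|\le2R_0h$. Moreover, $|M_\theta w'-\sigma_\theta|\le\int_K|f|\,dx$ on $K$, so that $\|M_\theta w'-\sigma_\theta\|_1\le h\|f\|_1$. The result follows because the $F_i$ are Lipschitz on $Q$. □

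**Proof of Corollary 2.5.** The linear system (2.6) is positive definite and depends continuously on $\theta\in\hat{\mathcal U}^r$. So $\hat{\mathcal J}^h$ is continuous on the compact set $\hat{\mathcal U}^r$, and both minima exist. The lower bounds hold because $\omega\in\mathcal U$.

Let $\mathcal A$ be either $\hat{\mathcal U}^r$ or $\{\chi_\omega:\omega\in\mathcal U^r\}$, and let $\theta$ minimize $\hat{\mathcal J}^h$ on $\mathcal A$. Two applications of Lemma 6.1 give

$$\hat{\mathcal J}(\theta)\le\min_{\mathcal A}\hat{\mathcal J}^h+Ch\le\min_{\mathcal A}\hat{\mathcal J}+2Ch.$$

Part a) now follows from Theorem 2.1, (2.4) and Proposition 2.4, with $r^2=h$. Part b) follows from (2.5) and $h\le r$. □

## 7 A remark on higher dimensions

Lemma 3.1 uses two features of dimension one: the equation determines the flux up to a constant, and $1/M_\theta$ is affine in $\theta$. In dimension $N\ge2$, two fluxes differ by a divergence-free field, and the effective coefficient depends on the geometry of the mixture as well as on the proportion. The argument gives no rate in that setting. Convergence results for it are discussed in [2, Section 8].
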